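\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Instance-Optimal One-bit Compressed Sensing\\ with Near-Optimal Measurements and Sublinear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In one-bit compressed sensing (1bCS), a signal $x\in\R^n$ must be reconstructed, up to scale, from $y=\sgn(Ax)$. We determine, up to logarithmic factors, the $\ell_1$ accuracy that $m$ nonadaptive signs can guarantee for an \emph{arbitrary} signal. If $\sigma_j(x)$ is the $\ell_1$ error of the best $j$-term approximation of $x$, the answer is the Ces\`aro mean
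\[
\tau_m(x)=\frac{\sigma_0(x)+\sigma_1(x)+\dots+\sigma_{m-1}(x)}{m}.
\]
We construct one matrix with $\widetilde O(m)$ rows that gives, for all $x$ at once and without any sparsity parameter, (i) $\ell_1$ error $O(\tau_m(x))$ in decoding time $\widetilde O(m)$, and (ii) $\ell_2$ error $O(\sqrt{\|x\|_1\tau_m(x)/m})$ in decoding time $\widetilde O(m^2)$. A lower bound for all matrices matches (i) in a neighborhood of every signal that is not dominated by a single coordinate.

On the $\ell_q$ ball of approximately $k$-sparse unit vectors, our $\ell_2$ error is $\widetilde O((k/m)^{\min\{1,1/(2q)\}})$. For every $q\in(0,1]$ this is polynomially below the lower bound $(k/m)^{(2-q)/(2+q)}$ known for sub-Gaussian matrices. For $q\le1/2$ it is optimal, and compressible signals cost no more than exactly sparse ones, up to logarithmic factors.
\end{abstract}

\section{Introduction}\label{sec:intro}
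Compressed sensing owes much of its usefulness to the fact that signals need not be exactly sparse. From $\widetilde O(m)$ linear measurements one can approximate every vector, in $\ell_1$, about as well as its $m$ largest coordinates do. This property is called instance optimality~\cite{CDD09}. In one-bit compressed sensing (1bCS)~\cite{BB08} only the signs $y=\sgn(Ax)$ are kept, and the optimal guarantee of this kind has not been known.

Exactly $k$-sparse signals are well understood. With $m$ signs the optimal uniform $\ell_2$ error is $\widetilde\Theta(k/m)$~\cite{JLBB13,ABK17}, and binary iterative hard thresholding attains it~\cite{MM24}. Li and Mazumdar~\cite{LM25} recover the support in sublinear time, making $O(\epsilon k)$ mistakes with $\widetilde O(k/\epsilon)$ measurements and none with $\widetilde O(k^2)$. They treat 1bCS as a compression scheme and ask how far optimal compression and fast decoding can be combined in other settings.

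Without exact sparsity, the known rates deteriorate at once. For approximately $k$-sparse signals in an $\ell_1$ ball~\cite{PV13}, the best known uniform error is $\widetilde O((k/m)^{1/3})$; see~\cite{CY24}. Chen and Maleki~\cite{CM26} recently proved the instance-dependent $\ell_2$ bound
\begin{equation}\label{eq:CM}
\widetilde O\bigl(s/m+\sigma_s(x)/\sqrt s\bigr)
\end{equation}
for unit vectors and Gaussian matrices, where $s$ is a parameter of the decoder. On $\ell_q$ balls the best choice of $s$ gives $(k/m)^{(2-q)/(2+q)}$. Chen, Mazumdar and Yuan~\cite{CMY26} showed that no decoder improves on this rate when the matrix is sub-Gaussian. The sublinear-time schemes of Nakos~\cite{Nak16,Nak17} for non-sparse signals have for-each guarantees only. Faster error decay for sparse signals is possible with adaptive thresholds~\cite{BFNPW17}, which we do not allow.

Our starting point is a way of reading the result of~\cite{LM25}. With $\widetilde O(m)$ measurements, their decoder loses about $k^2/m\asymp\sum_{i\le k}i/m$ support elements, as if a fraction $i/m$ of the $i$-th element were lost. We show that this law governs magnitudes as well, for all real vectors: \emph{the optimal error is that of losing a fraction $\min\{1,i/m\}$ of the $i$-th largest coordinate.}

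\subsection{Basic Notations}
Let $[n]=\{1,\dots,n\}$. We set $\sgn(a)=1$ for $a\ge0$ and $\sgn(a)=-1$ otherwise. For $x\in\R^n$, let $x_1^*\ge x_2^*\ge\cdots$ be the magnitudes of its entries, followed by zeros. Put
\[
\sigma_j(x)_r:=\Bigl(\sum_{i>j}(x_i^*)^r\Bigr)^{1/r},\qquad \sigma_j(x):=\sigma_j(x)_1,\qquad
\tau_m(x):=\frac1m\sum_{j=0}^{m-1}\sigma_j(x)=\sum_{i\ge 1}\min\Bigl\{1,\frac im\Bigr\}x_i^*.
\]
The letters $C,c$ denote positive absolute constants, $a\lesssim b$ means $a\le Cb$, and a tilde hides powers of $\log(n+m)$. A number is \emph{dyadic} if it is a power of two. Running time counts arithmetic operations and lookups in the tables that define the matrix.

\subsection{Instance-Optimal Recovery in One-Bit Compressed Sensing}
Signs carry no information about scale, so we measure the error of an output $\hat x$ by
\[
\err_r(\hat x,x):=\min_{\lambda\ge0}\|\lambda\hat x-x\|_r,\qquad r\in\{1,2\}.
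\]
If $\|x\|_r=1$ and $\hat x\ne0$, then $\hat x/\|\hat x\|_r$ is within $2\,\err_r(\hat x,x)$ of $x$. All our guarantees are \emph{universal}: one matrix serves every $x\in\R^n$. For $0<q\le1$, the usual class of approximately $k$-sparse signals is
\[
\mathcal K_{q,k}:=\{x\in\R^n:\ \|x\|_2=1,\ \|x\|_q\le k^{1/q-1/2}\}.
\]

We call our schemes IOCS (Instance-optimal One-bit Compressed Sensing). IOCS-1 is the decoder for $\ell_1$ and IOCS-2 is the decoder for $\ell_2$. They use the same matrix. Table~\ref{tab:comparison} lists the results. Two limitations should be noted. For $1/2<q<1$ our $\ell_2$ rate does not meet our lower bound. Also, the power of $\log n$ in the number of rows is large, and we have not tried to reduce it.

\begin{table}[H]
\centering\small
\begin{tabular}{@{}lccc@{}}
\toprule
& Lower bound, all matrices & Gaussian matrices & IOCS\\
& (Section~\ref{sec:lower}) & \cite{CY24,CM26,CMY26} & (Theorems~\ref{thm:l1}, \ref{thm:l2})\\
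\midrule
\multicolumn{4}{c}{\textbf{Error in $\ell_1$, arbitrary signal}}\\
\midrule
Error & $\tau_m(x)$ & -- & $\tau_m(x)$\\
Decoding complexity & N/A & -- & $m$\\
\midrule
\multicolumn{4}{c}{\textbf{Error in $\ell_2$, uniformly on $\mathcal K_{q,k}$}}\\
\midrule
$0<q\le 1/2$ & $k/m$ & $(k/m)^{(2-q)/(2+q)}$ & $k/m$\\
$1/2<q<1$ & $(k/m)^{\min\{1,\,1/q-1/2\}}$ & $(k/m)^{(2-q)/(2+q)}$ & $(k/m)^{1/(2q)}$\\
$q=1$ & $(k/m)^{1/2}$ & $(k/m)^{1/3}$ & $(k/m)^{1/2}$\\
Decoding complexity & N/A & $\ge n$ & $m^2$\\
\bottomrule
\end{tabular}
\caption{Errors and decoding times with $m$ measurements. Logarithmic factors are omitted.}
\label{tab:comparison}
\end{table}

\paragraph{Techniques.} There are three ideas. First, $m$ comparisons suffice to read $j$ linear forms to \emph{relative} precision about $j/m$. Doing this for every dyadic $j$ produces the Ces\`aro mean. Second, comparisons need a unit of length, and any fixed unit $\ip gx$ may vanish. This is a quantitative form of the accidental zeros of~\cite{LM25}, and we overcome it with a network of reference forms. Third, in $\ell_2$ we cannot afford to read the bucket of a large coordinate accurately enough. We compute it instead, as a coarse bucket minus sibling buckets that do not contain that coordinate.

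We borrow signed hashing from~\cite{CCF02}, bit tests from~\cite{GSTV07,LCPR19}, and the loop that halves the number of large errors from~\cite{GLPS10,PS12}. Our trees are suggested by fast binary splitting~\cite{CN20,PSc20}, as used in~\cite{LM25}. We also use the small-ball method~\cite{Men15}, bit-fixing paths~\cite{Val82}, and the cell counting of~\cite{JLBB13,ABK17}.

\paragraph{Organization.} Section~\ref{sec:l1} builds the matrix and proves the $\ell_1$ guarantee (Theorem~\ref{thm:l1}). Section~\ref{sec:l2} proves the $\ell_2$ guarantee (Theorem~\ref{thm:l2}). Section~\ref{sec:lower} contains the lower bound (Theorem~\ref{thm:lower}), and Section~\ref{sec:conclusion} concludes.

\section{IOCS: Universal recovery in $\ell_1$}\label{sec:l1}
Increasing $m$ can only decrease $\tau_m$, and we may append zero coordinates to $x$. So we assume that $m$ and $n$ are dyadic, that $n\ge8m$, and that $n$ exceeds a large constant. Set
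\[
L:=\log_2n,\qquad P:=\text{the least dyadic number}\ge L^{14},\qquad M:=P^3m\le n^2.
\]
Identify $[n]$ with $\{0,1\}^L$. For $b\in[L]$, let $z^{(b)}$ be the vector $z$ restricted to the indices whose $b$-th bit is $1$, and let $z^{(0)}=z$. We call $b$ a \emph{mask}.

The case $x=0$ is trivial. For $x\ne0$ put
\[
\kappa:=\|x\|_1^2/\|x\|_2^2\ge1,\qquad \theta_*:=\tau_m(x)/\|x\|_1\in[1/m,1].
\]
Cauchy--Schwarz gives $\sigma_j(x)\ge(1-\sqrt{j/\kappa})\|x\|_1$. Comparing the sum over $j$ with an integral yields
\begin{equation}\label{eq:kappa}
\theta_*\ge\min\{\kappa,m\}/(3m).
\end{equation}
If $\kappa>m$, the choice $\lambda=0$ therefore gives, for any output,
\begin{equation}\label{eq:flat}
\err_1\le\|x\|_1\le3\tau_m(x),\qquad \err_2\le\|x\|_1/\sqrt m\le\sqrt{3\|x\|_1\tau_m(x)/m}.
\end{equation}
Only signals with $\kappa\le m$ need further attention.

\subsection{Combinatorial matrices}
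\begin{definition}
A \emph{signed hash tree} is a pair of uniformly random maps $h:[n]\to\{0,1\}^{\log_2M}$ and $\xi:[n]\to\{\pm1\}$. For dyadic $j\le M$, the first $\log_2j$ bits of $h$ partition $[n]$ into $j$ \emph{buckets of level $j$}. The two buckets of level $j$ inside one bucket of level $j/2$ are \emph{siblings}. The \emph{sum} of $z$ on a bucket $B$ is $\sum_{l\in B}\xi(l)z_l$.
\end{definition}

For all dyadic $s\le m$ and $d\ge P$ with $N:=sd\le2Pm$, draw $d$ independent trees $(h_t,\xi_t)$. We call them the \emph{forest} $(s,d)$. Let $B^j_t(i)$ be the bucket of level $j$ in tree $t$ that contains $i$. The interference suffered by $i$ there is
\[
X^j_{i,t}(z):=\sum_{l\in B^j_t(i)\setminus\{i\}}\xi_t(l)z_l.
\]

\begin{lemma}\label{lem:hash}
With probability $1-o(1)$ the following holds for every forest $(s,d)$, every dyadic $j\in[Ps,N]$, every $I\subseteq[n]$ of size $s$ and every $z\in\R^n$. For all but $N/L^3$ pairs $(i,t)\in I\times[d]$, we have $B^j_t(i)\cap I=\{i\}$ and
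\[
|X^j_{i,t}(z)|\le CL^4\min\Bigl\{\frac{\sigma_{8s}(z)_1}{j},\ \frac{\sigma_{8s}(z)_2}{\sqrt j}+\frac{\sigma_{8s}(z)_1}{\sqrt{jN}}\Bigr\}.
\]
\end{lemma}

\begin{proof}
There are $O(L^3)$ choices of $(s,d,j)$. We fix one and bound its failure probability by $O(n^{-2})$.

\emph{Collisions.} Fix $I$ and expose its hash values one at a time. Let $Y$ count the pairs $(i,t)$ that land in a bucket already occupied by $I$. Each does so with conditional probability at most $s/j$, so $\E2^Y\le2^{2Ns/j}$. For $l\notin I$, let $c_l$ count the trees in which $l$ shares its bucket with an element of $I$. In the same way, $\E2^{\sum_{l\in U}c_l}\le2^{2|U|N/j}$ for $U$ disjoint from $I$. By Markov's inequality and a union bound, with probability $1-O(n^{-2})$ all such $I$ and $U$ satisfy
\[
Y\le2Ns/j+3sL,\qquad \sum_{l\in U}c_l\le2|U|N/j+3(s+|U|)L.
\]
Let $V:=10LN/j$ and take $U=\{l\notin I:c_l>V\}$. Since $2N/j+3L\le V/2$, we get $\sum_{l\in U}c_l\le6sL$. Let $G$ be the set of pairs $(i,t)$ whose bucket contains no other element of $I$ and no element of $U$. It omits at most $2Y+6sL=O(NL/P)$ pairs. Every $l\notin I$ lies in at most $V$ of the buckets of $G$.

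\emph{Signs.} Condition on the maps $h_t$. Take a family of at most $N$ distinct buckets of level $j$ in the forest, with a sign $\zeta_B$ for each. Let $f_l=\sum_{B\ni l}\zeta_B\xi_{t(B)}(l)$, where $t(B)$ is the tree of $B$, and let $a_l$ be the number of terms in this sum. The $f_l$ are independent sums of independent signs, so $\E\exp(f_l^2/(4a_l))\le\sqrt2$ whenever $a_l\ge1$. There are $n^{O(N)}$ choices of a signed family together with a set of at most $N$ such indices. Hence, with probability $1-O(n^{-2})$, the sum of $f_l^2/a_l$ over the set is at most $CNL$ for every choice.

Among the indices with $a_l\le V$, the $N$ largest values of $f_l^2$ then sum to at most $CVNL$, and the remaining ones are at most $CVL$. Let $z'$ be supported on these indices, and choose $\zeta_B$ to be the sign of its sum on $B$. We obtain
\begin{equation}\label{eq:signs}
\sum_B\Bigl|\sum_{l\in B}\xi_{t(B)}(l)z'_l\Bigr|=\ip f{z'}\lesssim\sqrt{VL}\,\bigl(\sqrt N\|z'\|_2+\|z'\|_1\bigr).
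\end{equation}

\emph{Conclusion.} Given $I$ and $z$, remove from $G$ the pairs whose bucket contains one of the $8s$ largest coordinates of $z$ that lie outside $I$. This removes at most $8sV=O(NL/P)$ pairs. Let $z'$ be $z$ with those coordinates, $I$ and $U$ set to zero. For each remaining pair, $X^j_{i,t}(z)$ is the sum of $z'$ on its bucket, and these buckets are distinct. So the total of $|X^j_{i,t}(z)|$ over the remaining pairs is bounded both by $V\|z'\|_1$ and by~\eqref{eq:signs}. Since $\|z'\|_r\le\sigma_{8s}(z)_r$, this total is at most $CLN$ times the minimum in the statement. Markov's inequality finishes the proof.
\end{proof}

\subsection{Reading magnitudes from signs}
\begin{definition}
Let $f,g\in\R^n$ and $0<\delta\le1$. Let $\Gamma$ consist of the numbers $\pm n^{-7}(1+\delta)^a$ for $a=0,1,\dots$, up to the first $a$ at which the magnitude reaches $n^7$. The \emph{meter} for $(f,g)$ with precision $\delta$ consists of the $O(L/\delta)$ rows $\pm g$ and $\pm(f-\gamma g)$, $\gamma\in\Gamma$.
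\end{definition}

These signs tell whether $\ip gx$ is positive, negative or zero. If it is nonzero, they locate $\rho=\ip fx/\ip gx$ relative to $\Gamma$. The meter \emph{fails} if $\ip gx=0$ or $|\rho|>\max\Gamma$. Otherwise it returns $\rho$ rounded toward zero in $\Gamma\cup\{0\}$. The returned value is $0$ if $|\rho|<n^{-7}$, and is $\rho$ times a factor in $[1-\delta,1]$ if not.

\begin{algorithm}[H]
\caption{IOCS: Sensing matrix}\label{alg:matrix}
\begin{algorithmic}[1]
\Require The dimension $n$, the parameter $m$, and the forests $(s,d)$.
\For{each dyadic $R$ with $P\le R\le Pm$}
\State Draw $R$ standard Gaussian \emph{references} $g_u\in\R^n$, indexed by $u\in\{0,1\}^{\log_2R}$.
\State For each directed edge $u\to v$ of this cube, add the meter for $(g_v,g_u)$ with precision $R/M$.
\For{each forest $(s,d)$, with $N=sd$ and $N'=\max\{N,R\}$}
\For{each dyadic $j\in[Ps,\,sM/N']$, each bucket $B$ of level $j$, and each mask $b$}
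\State Let $f$ be the \emph{form} for which $\ip fx$ is the sum of $x^{(b)}$ on $B$.
\State Choose $5LN'/N$ \emph{partners} $u$ of $f$, uniformly and independently.
\State For each partner, add the meter for $(f,g_u)$ with precision $jN'/(sM)$.
\EndFor
\EndFor
\EndFor
\State \Return the matrix $A$ of all rows added.
\end{algorithmic}
\end{algorithm}

The decoder begins with \emph{calibration}. It processes each $R$ as follows. A directed edge is \emph{open} if its meter returns a nonzero value. The path from $u$ to $v$ corrects the differing bits from left to right. The \emph{root} $u_0$ is a vertex with the largest number of open paths leaving it, and the endpoints of those paths are \emph{anchored}. The path counts of all vertices are found in time $O(R\log R)$ by dynamic programming over the bit positions.

For anchored $v$, let $\tilde g_v$ be $\sgn(\ip{g_{u_0}}x)$ times the product of the values returned along the path to $v$. A form $f$ is \emph{read} if it has an anchored partner $v$ whose meter does not fail. Its reading $\tilde f$ is then the value of that meter times $\tilde g_v$. Unread forms get the reading $0$.

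We \emph{accept} $R$ if at least half of the references are anchored and, in every forest, at most $N/L$ forms are unread. The decoder keeps the smallest accepted $R$ and uses only its readings. If none is accepted, it outputs $0$.

\begin{lemma}\label{lem:read}
With probability $1-o(1)$ the following holds for every $x\ne0$ with $\kappa\le m$. Calibration keeps a value $R\le P\kappa$, and there is $\lambda>0$ such that every form $f$ of level $j$ that is read satisfies
\begin{equation}\label{eq:read}
|\lambda\tilde f-\ip fx|\le\frac{2jN'}{sM}\,|\ip fx|+n^{-6}\|x\|_1.
\end{equation}
\end{lemma}

\begin{proof}
With probability $1-o(1)$, three properties hold for all $R$.

(a) All entries of all references have magnitude at most $L$. This is a union bound.

(b) If $\|x\|_2=1$ and $\|x\|_1^2\le2R/P$, then at most $R/L^2$ references have $|\ip{g_u}x|\le L^{-3}$. To see this, let $\psi(a)$ be $2-L^3|a|$ clipped to $[0,1]$. It is $L^3$-Lipschitz and $\E\psi(\ip{g_u}x)\le2L^{-3}$. Symmetrization and the contraction principle~\cite{LT91} give, for a standard Gaussian vector $g$,
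\[
\E\sup_x\frac1R\sum_u\psi(\ip{g_u}x)\le2L^{-3}+CL^3\sqrt{2R/P}\;\frac{\E\|g\|_\infty}{\sqrt R}=O(L^{-3}).
\]
By the bounded differences inequality, the supremum exceeds its mean by $L^{-3}$ with probability at most $\exp(-2R/L^6)\le\exp(-L^8)$.

(c) For every set of at least $R/2$ references and every forest, at most $N/L$ forms have no partner in the set. Indeed, a forest has at most $n^3$ forms. With $a=\lceil N/L\rceil$, the failure probability is at most $2^Rn^{3a}2^{-5LaN'/N}\le2^{-N'}\le2^{-P}$.

Now let $R$ be the dyadic number in $(P\kappa/2,P\kappa]$. Call a reference \emph{large} if $|\ip{g_u}x|>L^{-3}\|x\|_2$. By (a), edges between large references are open. The path between two uniform vertices visits at most $3L$ vertices, each of them uniform. By (b), all of them are large with probability at least $1-3/L$. Hence the root anchors at least $(1-3/L)R$ references, and at least $R/2$ references are both anchored and large. A meter with a large partner does not fail, because $|\ip fx|\le\|x\|_1\le\sqrt n\|x\|_2$. By (c), this $R$ is accepted.

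Finally, consider the value $R$ that is kept. The root has an open edge, so $\lambda:=|\ip{g_{u_0}}x|>0$. For anchored $v$, the number $\lambda\tilde g_v$ is $\ip{g_v}x$ times a factor in $[1-2LR/M,1]$. We have $2LR/M\le jN'/(sM)$ since $j\ge Ps$. Rounding a ratio to zero costs at most $n^{-7}|\ip{g_v}x|\le n^{-6}\|x\|_1$. This proves~\eqref{eq:read}.
\end{proof}

From now on we fix a matrix for which both lemmas hold, and a signal with $\kappa\le m$. The letter $R$ denotes the value kept by calibration. Rescaling $x$, we assume $\lambda=1$.

\subsection{Block decoding}
The decoder improves an estimate $\hat x$ in stages. A stage has dyadic parameters $(s,N,w)$ with
\begin{equation}\label{eq:admissible}
s\le m,\qquad Ps\le w\le N\le2Pm,\qquad wN'\le sM,
\end{equation}
and uses the forest $(s,N/s)$. Its buckets of level $w$ are called \emph{leaves}.

\begin{algorithm}[H]
\caption{IOCS: One stage, $\textsc{Stage}(\hat x;s,N,w)$}\label{alg:stage}
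\begin{algorithmic}[1]
\For{each tree $t$ and each leaf $B$}
\For{each mask $b$}
\State Take the reading of the ancestor of $B$ at level $Ps$.\label{line:top}
\State For each dyadic $j\in(Ps,w]$, subtract the reading of the sibling of the level-$j$ ancestor of $B$.\label{line:sib}
\State Subtract the sum of $\hat x^{(b)}$ on $B$, and call the result $r_b$.
\EndFor
\State Let $i$ be the index whose $b$-th bit is $1$ exactly when $|r_b|>|r_0-r_b|$.
\State If $i\in B$, set $v_{i,t}=\xi_t(i)r_0$. \Comment{Votes that are not set equal $0$}
\EndFor
\State Let $\tilde e_i$ be a median of $(v_{i,t})_t$, and let $J$ index the $8s$ largest values of $|\tilde e_i|$.
\State \Return $\hat x$ plus the restriction of $\tilde e$ to $J$.
\end{algorithmic}
\end{algorithm}

With exact readings, lines~\ref{line:top} and~\ref{line:sib} would give the sum of $x^{(b)}$ on $B$. A coordinate $x_i$ with $i\in B$ enters only the first of these readings, which is the most precise one.

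\begin{lemma}\label{lem:stage}
Let $e$ and $e'$ be the vector $x-\hat x$ before and after a stage, and let $T_r=\sigma_{8s}(e)_r$. Define
\begin{align*}
\alpha&:=\frac{N'}{sM}\min\Bigl\{P\sigma_{\lfloor s/2\rfloor}(x),\ \sqrt{Pw}\Bigl(\|x\|_2+\frac{\|x\|_1}{\sqrt N}\Bigr)\Bigr\}+n^{-5}\|x\|_1,\\
\beta&:=L^4\min\Bigl\{\frac{T_1}{w},\ \frac{T_2}{\sqrt w}+\frac{T_1}{\sqrt{wN}}\Bigr\}.
\end{align*}
Then $\sigma_{4s-4}(e')_r\le T_r+Cs^{1/r}(\alpha+\beta)$ for $r=1,2$.
\end{lemma}

\begin{proof}
Let $\eta=C_0(\alpha+\beta)$ for a large constant $C_0$. Call $(i,t)$ \emph{good} if the leaf of $i$ in tree $t$ has $|r_b-\xi_t(i)e_i^{(b)}|\le\eta$ for every mask $b$.

\emph{Most pairs are good.} Let $I$ be any set of $s$ indices that avoids the $s-1$ largest coordinates of $x$. Apply Lemma~\ref{lem:hash} to each $x^{(b)}$ at each level in $[Ps,w]$, and to each $e^{(b)}$ at level $w$. These $O(L^2)$ applications exclude $O(N/L)$ pairs of $I\times[d]$. The remaining pairs have distinct buckets at level $Ps$, so they use disjoint sets of forms. Hence at most $N/L$ of them use an unread form, and we exclude these too.

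Consider a surviving pair. The sum of $x^{(b)}$ on its bucket of level $Ps$ has magnitude at most $x_s^*+|X^{Ps}_{i,t}(x^{(b)})|$. The sum on the sibling at level $j$ equals $X^{j/2}_{i,t}(x^{(b)})-X^j_{i,t}(x^{(b)})$. By~\eqref{eq:read}, the total reading error is at most a constant times
\[
\frac{N'}{sM}\Bigl(Ps\,x_s^*+\sum_{j\text{ dyadic},\ Ps\le j\le w}j\,|X^j_{i,t}(x^{(b)})|\Bigr)+n^{-5}\|x\|_1.
\]
We have $sx_s^*\le\min\{2\sigma_{\lfloor s/2\rfloor}(x),\sqrt s\|x\|_2\}$. The sum over $j$ is at most $CL^5\min\{\sigma_{8s}(x),\sqrt w(\|x\|_2+\|x\|_1/\sqrt N)\}$. Since $Ps\le w$ and $L^5\le\sqrt P$, the reading error is $O(\alpha)$. The only other contribution to $r_b-\xi_t(i)e_i^{(b)}$ is $X^w_{i,t}(e^{(b)})$, which is $O(\beta)$. So the pair is good.

Thus every such $I$ contains an index with more than half of its pairs good. It follows that there is a set $F$ with $|F|\le2(s-1)$ such that every $i\notin F$ has more than half of its pairs good.

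\emph{Good pairs vote accurately.} Let $(i,t)$ be good. If $|e_i|>3\eta$, then every bit of $i$ is decoded correctly and $|v_{i,t}-e_i|\le\eta$. If $|e_i|\le3\eta$, then $v_{i,t}$ is either $0$ or within $\eta$ of $e_i$. Therefore $|\tilde e_i-e_i|\le3\eta$ for all $i\notin F$.

\emph{The update.} Let $E$ index the $8s$ largest coordinates of $e$, and fix a bijection $\pi:E\setminus J\to J\setminus E$. Let $E'$ consist of $J\cap F$ and of those $i\in E\setminus J$ with $i\in F$ or $\pi(i)\in F$. Then $|E'|\le2|F|\le4s-4$. For $i\notin E'$ there are three cases:
\begin{itemize}
\item if $i\in J$, then $|e_i'|\le3\eta$;
\item if $i\in E\setminus J$, then $|e_i'|=|e_i|\le|\tilde e_{\pi(i)}|+3\eta\le|e_{\pi(i)}|+6\eta$;
\item if $i\notin E\cup J$, then $e_i'=e_i$.
\end{itemize}
Each coordinate of $e$ outside $E$ is used at most once on the right. Hence $e'$ has $\ell_r$ norm at most $T_r+6\eta(16s)^{1/r}$ outside $E'$.
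\end{proof}

\subsection{IOCS scheme: recovery in $\ell_1$}
\begin{algorithm}[H]
\caption{IOCS-1: Decoding algorithm}\label{alg:l1}
\begin{algorithmic}[1]
\State Calibrate, and set $\hat x=0$.
\For{$s=m,m/2,\dots,1$}
\State $\hat x\gets\textsc{Stage}(\hat x;s,Ps,Ps)$.
\EndFor
\State \Return $\hat x$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:l1}
\emph{(IOCS-1)} For all $n$ and $m$ there is a matrix $A$ with $n$ columns and $O(m\log^{49}(n+m))$ rows (Algorithm~\ref{alg:matrix}), and a deterministic decoder running in time $\widetilde O(m)$ (Algorithm~\ref{alg:l1}), with the following property. For every $x\in\R^n$, the output on $\sgn(Ax)$ satisfies
\[
\err_1(\hat x,x)\le3\,\tau_m(x).
\]
\end{theorem}

\begin{proof}
\emph{Correctness.} By~\eqref{eq:flat} we may assume $\kappa\le m$. The stages satisfy~\eqref{eq:admissible}, since $wN'/s\le P^2m$. The sequence $\sigma_j(x)$ is nonincreasing, so
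\begin{equation}\label{eq:markov}
s\,\sigma_{\lfloor s/2\rfloor}(x)\le2m\,\tau_m(x)\qquad(s\le m).
\end{equation}
Also $N'\le P(s+\kappa)$. Together with~\eqref{eq:kappa} and $\theta_*\ge1/m$, this gives
\[
s\alpha\le\frac{(s+\kappa)\,\sigma_{\lfloor s/2\rfloor}(x)}{Pm}+sn^{-5}\|x\|_1\lesssim\frac{\tau_m(x)}P,
\qquad s\beta\le\frac{L^4T_1}P.
\]
By Lemma~\ref{lem:stage}, the value of $T_1$ at the next stage is at most $(1+L^{-2})T_1+O(\tau_m(x)/P)$. After the stage $s=1$, the same expression bounds the full error $\|x-\hat x\|_1$. Initially $T_1=\sigma_{8m}(x)\le\tau_m(x)$, and there are at most $L$ stages. Hence
\begin{equation}\label{eq:l1}
\|x-\hat x\|_1\le2\tau_m(x).
\end{equation}

\emph{Measurements and decoding complexity.} There are $O(L^5)$ choices of $(R,s,d,j,b)$. Each has $jd$ forms, $5LN'/N$ meters per form, and $O(LsM/(jN'))$ rows per meter. That is $O(L^2M)$ rows per choice. The cubes add $O(L^3M)$ rows, so the total is $O(L^7M)=O(mL^{49})$.

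Calibration takes time $\widetilde O(M)$. A stage has $wd\le M$ leaves, and only indices that receive a vote need a median. The estimate always has at most $16m$ nonzero entries, so its bucket sums cost $\widetilde O(md)$. A stage thus takes time $\widetilde O(M+md)$, and here $d=P$.
\end{proof}

\section{IOCS: Universal recovery in $\ell_2$}\label{sec:l2}
The error allowed by Theorem~\ref{thm:l1} could be concentrated on a few coordinates. To spread it out, the stages with small $s$ must use more trees and deeper trees. The right sizes depend on $\theta_*$, which the decoder does not know. We first analyze a guess $\theta$ and then choose among the guesses.

\subsection{Decoding with a guess}
For $\theta\in\Theta:=\{1,1/2,\dots,1/m\}$ and each dyadic $s\le m$, let $W$ be the least dyadic number that is at least $P\sqrt{\theta sm}$. Put
\begin{equation}\label{eq:schedule}
N=\max\{Ps,\,W,\,R\},\qquad w=\max\{Ps,\,W^2/N\}.
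\end{equation}
Then $N'=N$, $w\le N\le2Pm$, and $wN/s=\max\{PN,W^2/s\}\le4P^2m$. So~\eqref{eq:admissible} holds. Let $\hat x_\theta$ be the output of Algorithm~\ref{alg:l1} when its stages use these values of $N$ and $w$.

\begin{lemma}\label{lem:guess}
Let $\bar\theta=\max\{\theta,\theta_*\}$. Then $\|x-\hat x_\theta\|_1\le2\bar\theta\|x\|_1$. If $\theta\ge\theta_*$, then also $\|x-\hat x_\theta\|_2\le2\|x\|_1\sqrt{\theta/m}$.
\end{lemma}

\begin{proof}
We claim that every stage has
\begin{equation}\label{eq:alpha}
\alpha\lesssim\frac{\|x\|_1}P\min\Bigl\{\frac{\bar\theta}s,\ \sqrt{\frac{\bar\theta}{sm}}\Bigr\}.
\end{equation}
The minimum is at least $m^{-2}$, so the term $n^{-5}\|x\|_1$ in $\alpha$ is harmless. We bound the other term, $\alpha_0$, in three cases.

If $N=Ps$, then $\alpha_0\le\sigma_{\lfloor s/2\rfloor}(x)/(Pm)$. By~\eqref{eq:markov}, $\sigma_{\lfloor s/2\rfloor}(x)\le\|x\|_1\min\{1,2m\theta_*/s\}$. Now~\eqref{eq:alpha} follows from $\min\{1,a\}\le\min\{a,\sqrt a\}$.

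If $N=W$, then $\alpha_0\le PW\|x\|_1/(sM)\lesssim P^{-1}\|x\|_1\sqrt{\bar\theta/(sm)}$. Moreover $W\ge Ps$ forces $s\le4\bar\theta m$, so $\sqrt{\bar\theta/(sm)}\lesssim\bar\theta/s$.

If $N=R$, then $N\le P\kappa$, and so $\|x\|_2=\|x\|_1/\sqrt\kappa\le\|x\|_1\sqrt{P/N}$. By~\eqref{eq:kappa},
\[
wN=\max\{PsR,W^2\}\lesssim P^2s\bar\theta m.
\]
The second entry of the minimum in $\alpha_0$ now gives
\[
\alpha_0\lesssim\frac{P\sqrt{wN}\,\|x\|_1}{sM}\lesssim\frac{\|x\|_1}P\sqrt{\frac{\bar\theta}{sm}}.
\]
Here $s\le R/P\le\kappa\le3\bar\theta m$, so~\eqref{eq:alpha} holds again.

The $\ell_1$ recursion from the proof of Theorem~\ref{thm:l1} now applies with $\bar\theta\|x\|_1$ in place of $\tau_m(x)$. It proves the first assertion, and shows that $T_1\le2\bar\theta\|x\|_1$ at every stage.

Suppose $\theta\ge\theta_*$ and put $\epsilon=\|x\|_1\sqrt{\theta/m}$. Since $w\ge Ps$ and $wN\ge W^2$,
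\[
\sqrt s\,\alpha\lesssim\frac\epsilon P,\qquad
\sqrt s\,\beta\le\frac{L^4T_2}{\sqrt P}+\frac{L^4T_1}{P\sqrt{\theta m}}\le\frac{T_2}{L^3}+\frac{2L^4\epsilon}P.
\]
So a stage replaces $T_2$ by at most $(1+L^{-2})T_2+L^{-2}\epsilon$. Initially
\[
T_2=\sigma_{8m}(x)_2\le\sqrt{x_{2m}^*\,\sigma_m(x)}\le\sigma_m(x)/\sqrt m\le\theta_*\|x\|_1/\sqrt m\le\epsilon.
\]
After at most $L$ stages the full $\ell_2$ error is at most $2\epsilon$.
\end{proof}

\subsection{IOCS scheme: recovery in $\ell_2$}
We choose the guess by Lepski's rule~\cite{Lep91}.

\begin{algorithm}[H]
\caption{IOCS-2: Decoding algorithm}\label{alg:l2}
\begin{algorithmic}[1]
\State Run Algorithm~\ref{alg:l1}, and let $H$ be the $\ell_1$ norm of its output.
\State With the same calibration, compute $\hat x_\theta$ for every $\theta\in\Theta$.
\State Call $\theta$ \emph{stable} if $\|\hat x_\theta-\hat x_{\theta'}\|_2\le8H\sqrt{\theta'/m}$ for all $\theta'\ge\theta$ in $\Theta$.
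\State \Return $\hat x_\theta$ for the smallest stable $\theta$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:l2}
\emph{(IOCS-2)} For the matrix of Theorem~\ref{thm:l1}, Algorithm~\ref{alg:l2} runs in time $\widetilde O(m^2)$. For every $x\in\R^n$ its output satisfies
\[
\err_1(\hat x,x)\le8\,\tau_m(x)\qquad\text{and}\qquad \err_2(\hat x,x)\le52\sqrt{\frac{\|x\|_1\,\tau_m(x)}m}.
\]
\end{theorem}

\begin{proof}
\emph{Correctness.} Again assume $\kappa\le m$. By~\eqref{eq:l1}, $\bigl|H-\|x\|_1\bigr|\le2\theta_*\|x\|_1$, and in particular $H\le3\|x\|_1$.

There is a stable $\theta^\circ\in[\theta_*,4\theta_*]$. If $\theta_*>1/4$, take $\theta^\circ=1$. Otherwise $H\ge\|x\|_1/2$, and Lemma~\ref{lem:guess} shows that the element of $\Theta$ in $[\theta_*,2\theta_*)$ is stable.

The selected $\theta$ is therefore at most $\theta^\circ$, and Lemma~\ref{lem:guess} gives the $\ell_1$ bound. By stability of $\theta$,
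\[
\|x-\hat x_\theta\|_2\le\|x-\hat x_{\theta^\circ}\|_2+8H\sqrt{\theta^\circ/m}\le26\|x\|_1\sqrt{\theta^\circ/m}\le52\|x\|_1\sqrt{\theta_*/m}.
\]

\emph{Decoding complexity.} There are $O(L^2)$ stages in all. Each costs $\widetilde O(M+md)$, with $d\le2Pm$.
\end{proof}

To compare with~\eqref{eq:CM}, let $\|x\|_2=1$ and $s\le m$. Then $\|x\|_1\le\sqrt s+\sigma_s(x)$ and $\tau_m(x)\le s^{3/2}/m+\sigma_s(x)$. So, simultaneously for all such $s$,
\[
\err_2(\hat x,x)\lesssim\frac sm+\sqrt{\frac sm\cdot\frac{\sigma_s(x)}{\sqrt s}}+\frac{\sigma_s(x)}{\sqrt m}.
\]
The middle term is the geometric mean of the two terms of~\eqref{eq:CM}, and the last term has $\sqrt m$ in place of $\sqrt s$.

\begin{corollary}\label{cor:lq}
Let $0<q\le1$ and $1\le k\le m$. For every $x\in\mathcal K_{q,k}$, the output of Algorithm~\ref{alg:l2} satisfies
\[
\err_1\lesssim\sqrt k\,\Bigl(\frac km\Bigr)^{\min\{1,\,1/q-1\}}\log\frac{2m}k,\qquad
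\err_2\lesssim\Bigl(\frac km\Bigr)^{\min\{1,\,1/(2q)\}}\sqrt{\log\frac{2m}k}.
\]
Neither the matrix nor the decoder depends on $q$ or $k$.
\end{corollary}

\begin{proof}
H\"older's inequality gives $\|x\|_1\le\sqrt k$. For $j\ge1$ we have $x_j^*\le j^{-1/q}\|x\|_q$, and hence
\[
\sigma_j(x)\le(x_j^*)^{1-q}\|x\|_q^q\le\sqrt k\,(k/j)^{1/q-1}.
\]
Sum over $j<k$ and over the $O(\log(2m/k))$ dyadic ranges between $k$ and $m$. This bounds $\tau_m(x)$ by a constant times the first expression in the statement. Now apply Theorem~\ref{thm:l2}.
\end{proof}

\section{Lower bound for all sensing matrices}\label{sec:lower}
The Ces\`aro mean cannot be avoided, even if the support, the signs and the approximate magnitudes of the signal are known when the matrix is designed.

\begin{theorem}\label{thm:lower}
Let $x\in\R^n$ satisfy $\|x\|_\infty\le\|x\|_1/2$. For every $A\in\R^{m\times n}$ and every decoder $\Delta$, there is $x'$ with $|x_i'-x_i|\le|x_i|/2$ for all $i$ and
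\[
\err_1\bigl(\Delta(\sgn(Ax')),x'\bigr)\ge\frac{c\,\tau_m(x)}{\log(2m)}.
\]
\end{theorem}

Since $\tau_m(x')\le\frac32\tau_m(x)$, and $\tau_{am}(x)\ge\tau_m(x)/a$ for integers $a\ge1$, this matches Theorem~\ref{thm:l1} up to logarithmic factors.

\begin{proof}
Fix $j\in[m]$ with $\sigma_{2j-1}(x)>0$. Split the coordinates into $2j$ classes according to their rank in magnitude modulo $2j$. Let $\mu_a$ be the $\ell_1$ mass of class $a\in[2j]$. Then
\[
\mu_a\ge\sum_{u\ge1}x^*_{2ju}\ge\mu:=\sigma_{2j-1}(x)/(2j).
\]
For $t\in[-\frac12,\frac12]^j$, define $x(t)$ by multiplying class $a$ by $1+t_a\mu/\mu_a$ and class $a+j$ by $1-t_a\mu/\mu_{a+j}$, for each $a\in[j]$. Every $x(t)$ is an admissible choice of $x'$, and
\[
\|x(t)\|_1=\|x\|_1,\qquad\|x(t)-x(t')\|_1=2\mu\|t-t'\|_1.
\]

The entries of $Ax(t)$ are affine in $t$. The nonconstant ones cut $\R^j$ into at most $\sum_{i\le j}\binom mi\le(em/j)^j$ open cells, so some cell meets the cube in volume at least $(j/(em))^j$. An $\ell_1$ ball of radius $D$ has volume at most $(2eD/j)^j$. Hence this cell contains points $t,t'$ of the cube with $\|t-t'\|_1\ge j^2/(3e^2m)$.

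The decoder gives the same output $\hat x$ for $x(t)$ and $x(t')$. Suppose both errors are at most $\epsilon$, attained at scales $\lambda$ and $\lambda'$. The two signals have equal norms, so $|\lambda-\lambda'|\,\|\hat x\|_1\le2\epsilon$, and therefore $\|x(t)-x(t')\|_1\le4\epsilon$. We conclude that $\epsilon\ge c\,j\sigma_{2j-1}(x)/m$.

Finally, the hypothesis says $\sigma_0(x)\le2\sigma_1(x)$. Thus $m\tau_m(x)\le4\sum_jj\,\sigma_{2j-1}(x)$, where $j$ runs over the dyadic integers up to $m$. Take the $j$ with the largest term.
\end{proof}

\begin{corollary}
Fix $q\in(0,1]$, and let $k$ be large enough in terms of $q$. If $k\le m\le n/2$, then every matrix with $m$ rows and every decoder have worst-case errors on $\mathcal K_{q,k}$ at least
\[
\frac{c_q\sqrt k}{\log m}\Bigl(\frac km\Bigr)^{\min\{1,\,1/q-1\}}\ \text{in }\ell_1,\qquad
\frac{c_q}{\log m}\Bigl(\frac km\Bigr)^{\min\{1,\,1/q-1/2\}}\ \text{in }\ell_2.
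\]
\end{corollary}

\begin{proof}
Let $\gamma>0$ be small in terms of $q$, and let $k'=\lfloor\gamma k\rfloor\ge2$. Let $u$ have $k'$ entries equal to $1/\sqrt{k'}$. Let $v$ have $m$ entries equal to $\gamma k^{1/q-1/2}m^{-1/q}$, on other coordinates. For $x=u$ and for $x=u+v$, every admissible $x'$ has $\ell_2$ norm between $1/2$ and $3$, and $x'/\|x'\|_2\in\mathcal K_{q,k}$. Moreover,
\[
\tau_m(u)\ge\frac{k'^{3/2}}{2m},\qquad \tau_m(u+v)\ge\frac{\|v\|_1}2=\frac\gamma2\sqrt k\Bigl(\frac km\Bigr)^{1/q-1}.
\]
Apply Theorem~\ref{thm:lower} to each of the two signals. We may restrict the output of the decoder to the support of the signal, since this increases neither error. The supports have sizes at most $k$ and $2m$, so Cauchy--Schwarz turns the $\ell_1$ bounds into the $\ell_2$ bounds.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
With $\widetilde O(m)$ linear measurements, every signal can be recovered to $\ell_1$ error $O(\sigma_m(x))$. We have shown that keeping only the signs replaces $\sigma_m(x)$ by the average of $\sigma_0(x),\dots,\sigma_{m-1}(x)$. Up to logarithmic factors, this loss is necessary and is attained by a decoder whose running time is nearly linear in the number of bits. It follows that the optimal $\ell_1$ rate on $\mathcal K_{q,k}$ is determined for every $q$, and that it equals the exactly sparse rate precisely when $q\le1/2$.

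Several questions remain. In $\ell_2$ our rate is optimal for $q\le1/2$ and for $q=1$. For $1/2<q<1$ we have shown only that the optimal exponent lies between $1/(2q)$ and $\min\{1,1/q-1/2\}$. It would also be useful to reduce the logarithmic overhead, to construct the matrix explicitly, and to bring the running time of IOCS-2 down to $\widetilde O(m)$.

\end{document}
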